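\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KCMD}{KCMD}

\begin{document}

\begin{center}
{\Large \textbf{A short proof of asymptotic normality for the weighted estimator of kernel-based conditional mean dependence}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We give a short, self-contained proof of the theorem of Manfoumbi Djonguet and Nkiet that their weighted estimator of the kernel-based conditional mean dependence measure is asymptotically normal, whether or not conditional mean independence holds. The estimator is a fixed polynomial evaluated at a single sample mean, so it is enough to expand this polynomial and one bivariate characteristic function. No central limit theorem in Hilbert space and no Lindeberg condition is needed. The studentized statistic is also treated.

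\bigskip

\noindent\textbf{AMS subject classifications:} 62E20, 46E22.

\noindent\textbf{Key words:} Asymptotic normality; Conditional mean independence; Delta method; Characteristic function; Reproducing kernel Hilbert space.

\section{Introduction}

Before fitting a regression of $Y$ on $X$, one would like to know whether $\E(Y|X)$ depends on $X$ at all. Shao and Zhang (2014) measured this dependence by the martingale difference divergence, which Lee et al. (2020) adapted to functional data. Lai et al. (2021) defined the kernel-based conditional mean dependence measure (KCMD), whose unbiased estimator has a null limit involving infinitely many unknown eigenvalues. Ahmad (1993) had observed that such limits can be replaced by normal ones if deterministic weights are inserted in the statistic, and this device was applied to kernel discrepancies by Makigusa and Naito (2020) and Balogoun et al. (2021). Manfoumbi Djonguet and Nkiet (2022a) applied it to KCMD and proved that the resulting estimator is asymptotically normal.

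Their proof, the only one we know, writes the estimation error as a linear term plus three remainders. The remainders are bounded one at a time, using the central limit theorem and the law of large numbers in Hilbert spaces, together with a weighted law of large numbers from Manfoumbi Djonguet et al. (2022). The linear term is then handled by the Lindeberg--Feller theorem, and the reader is referred to Makigusa and Naito (2020) for the verification of its hypothesis. The same scheme is followed for independence criteria in Manfoumbi Djonguet et al. (2022) and Manfoumbi Djonguet and Nkiet (2022b).

Here we prove the same theorem, under the same assumptions, without any of these four limit theorems. The point is to regard the weighted average as one more coordinate of the sample mean. The estimator then becomes a polynomial in that mean, and the polynomial depends neither on $n$ nor on the weights. There is only one remainder, which a variance computation controls, and the limit law is read off from a characteristic function on $\mathbb{R}^2$.

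The tools are classical: they are the delta method and the usual Fourier proof of the central limit theorem (see van der Vaart (1998), Chapters 2 and 3). The linear term is the one found by Manfoumbi Djonguet and Nkiet (2022a). The variance identity for weighted means appears in the proof of Lemma 1 of Manfoumbi Djonguet et al. (2022), where only convergence to zero is drawn from it, and unweighted marginal means are grouped in a product space in Lemma 1 of Manfoumbi Djonguet and Nkiet (2022b). Section 2 fixes the notation, Section 3 contains the estimator and the statements, and Section 4 contains the proofs.

\section{KCMD and conditional mean independence}

Let $\mathcal{X}$ and $\mathcal{Y}$ be real separable Hilbert spaces, and let $(X,Y)$ be a random element of $\mathcal{X}\times\mathcal{Y}$ with $\E\Vert Y\Vert^2<+\infty$. Conditional mean independence is the hypothesis
\[
\mathscr{H}_0:\ \E(Y|X)=\E(Y)\ \text{ almost surely}.
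\]
Let $K$ be the reproducing kernel of a Hilbert space $\mathcal{H}$ of real functions on $\mathcal{X}$, and suppose that

\bigskip

\noindent $(\mathscr{C}_1):$ $\sup_{x,x'\in\mathcal{X}}K(x,x')<+\infty$.

\bigskip

\noindent As usual, $K(X,\cdot)$ is understood to be strongly measurable and expectations are Bochner integrals. We write $\mathcal{S}$ for the Hilbert space of Hilbert--Schmidt operators from $\mathcal{Y}$ to $\mathcal{H}$, and $y\otimes f\in\mathcal{S}$ for the operator $t\mapsto\langle y,t\rangle f$. Norms and inner products carry no subscript, since their arguments determine the space. We have
\begin{equation}\label{rules}
\langle y\otimes f,y'\otimes f'\rangle=\langle y,y'\rangle\langle f,f'\rangle,
\qquad
\langle K(x,\cdot),K(x',\cdot)\rangle=K(x,x').
\end{equation}
In particular $\Vert y\otimes f\Vert=\Vert y\Vert\,\Vert f\Vert$, and $(\mathscr{C}_1)$ makes $K(X,\cdot)$ and $Z=Y\otimes K(X,\cdot)$ square integrable. With
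\[
\mu=\E(Y),\qquad m_X=\E\big(K(X,\cdot)\big),\qquad \eta=\E(Z),\qquad \nu=\mu\otimes m_X,
\]
the measure of Lai et al. (2021) is
\[
\KCMD(Y,X)=\Vert\eta-\nu\Vert^2 .
\]
Conditioning on $X$ shows that $\mathscr{H}_0$ implies $\eta=\nu$. Lai et al. (2021) give the converse for characteristic kernels; we shall not use it.

\section{The weighted estimator and asymptotic normality}

Let $(X_j,Y_j)$, $j\geq1$, be independent copies of $(X,Y)$. Fix $\gamma\in\,]0,1[$ and deterministic positive weights $w_{j,n}(\gamma)$, $1\leq j\leq n$, such that:

\bigskip

\noindent $(\mathscr{C}_2):$ $\big|\sum_{j=1}^n w_{j,n}(\gamma)-n\big|\leq\tau$ for some constant $\tau$ and all large $n$;

\medskip

\noindent $(\mathscr{C}_3):$ $w_{j,n}(\gamma)<C$ for some constant $C$ and all $j$ and $n$;

\medskip

\noindent $(\mathscr{C}_4):$ $n^{-1}\sum_{j=1}^n w_{j,n}^2(\gamma)$ tends to a number $w^2(\gamma)>1$.

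\bigskip

\noindent Ahmad's weights $1+(-1)^j\gamma$ are an example. The estimator of Manfoumbi Djonguet and Nkiet (2022a) is
\begin{align*}
\widehat{K}_{n,\gamma}={}&\frac{1}{n^2}\sum_{i,j=1}^{n}\langle Y_i,Y_j\rangle K(X_i,X_j)+\frac{1}{n^4}\sum_{i,j,q,r=1}^{n}\langle Y_q,Y_r\rangle K(X_i,X_j)\\
&-\frac{2}{n^3}\sum_{i,j,q=1}^{n}w_{i,n}(\gamma)\langle Y_i,Y_q\rangle K(X_i,X_j).
\end{align*}
Put $Z_j=Y_j\otimes K(X_j,\cdot)$ and define the centered, square integrable real variables
\begin{align*}
U_j&=\langle Z_j-\eta,\eta\rangle+\big\langle Y_j\otimes m_X+\mu\otimes K(X_j,\cdot)-2\nu,\ \nu-\eta\big\rangle,\\
V_j&=\langle Z_j-\eta,\nu\rangle .
\end{align*}
These are denoted by $\mathcal{U}(X_j,Y_j)$ and $\mathcal{V}(X_j,Y_j)$ in that paper, whose main result, Theorem 1, reads as follows.

\begin{thm}\label{thm1}
If $(\mathscr{C}_1)$--$(\mathscr{C}_4)$ hold, then, as $n\to+\infty$,
\[
\sqrt{n}\Big(\widehat{K}_{n,\gamma}-\KCMD(Y,X)\Big)\stackrel{\mathscr{D}}{\longrightarrow}\mathcal{N}(0,\sigma_\gamma^2),
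\]
with
\[
\sigma_\gamma^2=4\Var(U_1)+4w^2(\gamma)\Var(V_1)-8\Cov(U_1,V_1).
\]
\end{thm}

\noindent The value $\sigma_\gamma=0$ is allowed, and the limit is then the point mass at $0$. Under $\mathscr{H}_0$ we have $U_1=V_1$, so that
\[
\sigma_\gamma^2=4\big(w^2(\gamma)-1\big)\alpha^2,\qquad\text{where }\alpha^2=\Var\big(\langle Z,\eta\rangle\big).
\]
The same authors estimate this variance by $\widehat{\sigma}_\gamma^2=4(w^2(\gamma)-1)\widehat{\alpha}^2$, where $\widehat{\alpha}^2$ is the empirical variance, with divisor $n$, of the numbers
\[
\frac1n\sum_{j=1}^n\langle Y_i,Y_j\rangle K(X_i,X_j),\qquad 1\leq i\leq n.
\]
The next statement is their Theorem 2, to which we have added the condition $\alpha>0$. Remark 2 shows that this condition cannot be omitted.

\begin{thm}\label{thm2}
If $(\mathscr{C}_1)$--$(\mathscr{C}_4)$ and $\mathscr{H}_0$ hold, and if $\alpha>0$, then, as $n\to+\infty$,
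\[
\sqrt{n}\,\frac{\widehat{K}_{n,\gamma}}{\widehat{\sigma}_\gamma}\stackrel{\mathscr{D}}{\longrightarrow}\mathcal{N}(0,1).
\]
\end{thm}

\noindent\textbf{Remark 1.} The proofs use less than is assumed. Condition $(\mathscr{C}_1)$ serves only to give $\E\big[(1+\Vert Y\Vert^2)K(X,X)\big]<+\infty$, and positivity of the weights is never used. Given $(\mathscr{C}_4)$, conditions $(\mathscr{C}_2)$ and $(\mathscr{C}_3)$ may be weakened to
\[
\sum_{j=1}^n w_{j,n}(\gamma)=n+o(\sqrt n),\qquad \max_{j\leq n}|w_{j,n}(\gamma)|=o(\sqrt n).
\]
The only change is that the error terms in \eqref{mean} and \eqref{linear} below become $o(n^{-1/2})$ and $o_p(n^{-1/2})$.

\bigskip

\noindent\textbf{Remark 2.} Under $\mathscr{H}_0$, a centered response has $\eta=0$ and hence $\alpha=0$. The conclusion of Theorem \ref{thm2} may then fail. Take $\mathcal{X}=\mathcal{Y}=\mathbb{R}$ and $K(x,x')=\sin x\,\sin x'$, so that $\mathcal{H}$ and $\mathcal{S}$ can be identified with $\mathbb{R}$, and let $Y$ and $\sin X$ be independent and uniform on $\{-1,1\}$. The sample means of $Y_j$, $\sin X_j$ and $w_{j,n}(\gamma)Z_j$ are centered with variance $O(n^{-1})$. Writing $\overline{Z}$ for the sample mean of the signs $Z_j=Y_j\sin X_j$, we get
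\[
\widehat{K}_{n,\gamma}=\overline{Z}^{\,2}+O_p(n^{-3/2}),\qquad \widehat{\alpha}^2=\overline{Z}^{\,2}\big(1-\overline{Z}^{\,2}\big).
\]
Now $\sqrt n\,\overline{Z}$ converges in distribution to a standard normal variable $G$. Therefore $P(\widehat{\sigma}_\gamma=0)\to0$, and $\sqrt n\,\widehat{K}_{n,\gamma}/\widehat{\sigma}_\gamma$ has the nonnegative limit $|G|/\big(2\sqrt{w^2(\gamma)-1}\big)$.

\section{Proofs}

We abbreviate $w_{j,n}(\gamma)$ to $w_j$.

\subsection{Proof of Theorem \ref{thm1}}

\noindent\emph{Linearization.} On the Hilbert space $\mathcal{S}\times\mathcal{S}\times\mathcal{Y}\times\mathcal{H}$, consider the polynomial
\[
F(z,z',y,f)=\Vert z\Vert^2+\Vert y\otimes f\Vert^2-2\langle z',y\otimes f\rangle .
\]
By \eqref{rules}, $\widehat{K}_{n,\gamma}=F(T_n)$ and $\KCMD(Y,X)=F(\theta)$, where
\[
T_n=\frac1n\sum_{j=1}^n\big(Z_j,\ w_jZ_j,\ Y_j,\ K(X_j,\cdot)\big),\qquad \theta=(\eta,\eta,\mu,m_X).
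\]
Put $\xi_j=\big(Z_j-\eta,\ w_j(Z_j-\eta),\ Y_j-\mu,\ K(X_j,\cdot)-m_X\big)$. By $(\mathscr{C}_2)$,
\begin{equation}\label{mean}
T_n-\theta=\frac1n\sum_{j=1}^n\xi_j+O(n^{-1}).
\end{equation}
The $\xi_j$ are independent and centered, so $\E\Vert\sum_j\xi_j\Vert^2=\sum_j\E\Vert\xi_j\Vert^2$, which is $O(n)$ by $(\mathscr{C}_4)$. Markov's inequality gives
\begin{equation}\label{rate}
\Vert T_n-\theta\Vert^2=O_p(n^{-1}).
\end{equation}
For $h=(a,b,c,d)$ with $\Vert h\Vert\leq1$, we have
\[
(\mu+c)\otimes(m_X+d)=\nu+c\otimes m_X+\mu\otimes d+O(\Vert h\Vert^2).
\]
Multiplying out the three terms of $F$ therefore gives
\[
F(\theta+h)=F(\theta)+2L(h)+O(\Vert h\Vert^2),
\]
where $L$ is the bounded linear form
\[
L(h)=\langle a,\eta\rangle+\langle c\otimes m_X+\mu\otimes d,\ \nu-\eta\rangle-\langle b,\nu\rangle .
\]
By the definitions of $U_j$ and $V_j$, we have $L(\xi_j)=U_j-w_jV_j$. Taking $h=T_n-\theta$ and using \eqref{mean} and \eqref{rate}, we obtain
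\begin{equation}\label{linear}
\widehat{K}_{n,\gamma}-\KCMD(Y,X)=\frac2n\sum_{j=1}^n(U_j-w_jV_j)+O_p(n^{-1}).
\end{equation}

\medskip

\noindent\emph{Limit law.} Since $(U_1,V_1)$ is centered and square integrable, its characteristic function $\varphi$ is of class $C^2$, and Taylor's formula at the origin gives
\[
\log\varphi(u,v)=-\tfrac12\Var(uU_1+vV_1)+o(u^2+v^2).
\]
Fix $t\in\mathbb{R}$ and apply this at the $n$ points $2tn^{-1/2}(1,-w_j)$. They tend to $0$ uniformly in $j$ by $(\mathscr{C}_3)$, and the sum of their squared norms is bounded by $(\mathscr{C}_4)$, so the $n$ error terms add up to $o(1)$. By independence, $D_n=2n^{-1/2}\sum_j(U_j-w_jV_j)$ satisfies
\[
\E\big(e^{\mathrm{i}tD_n}\big)=\prod_{j=1}^n\varphi\Big(\frac{2t}{\sqrt n},-\frac{2tw_j}{\sqrt n}\Big)
=\exp\Big(-\frac{2t^2}{n}\sum_{j=1}^n\Var(U_1-w_jV_1)+o(1)\Big).
\]
As $n^{-1}\sum_jw_j\to1$ and $n^{-1}\sum_jw_j^2\to w^2(\gamma)$, this tends to $\exp(-\sigma_\gamma^2t^2/2)$. By L\'evy's continuity theorem, pointwise convergence of characteristic functions to that of a given law implies convergence in distribution to that law. Thus $D_n\stackrel{\mathscr{D}}{\longrightarrow}\mathcal{N}(0,\sigma_\gamma^2)$, and the theorem follows from \eqref{linear} and Slutsky's lemma. \hfill$\square$

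\subsection{Proof of Theorem \ref{thm2}}

Let $\overline{Z}=n^{-1}\sum_jZ_j$. By \eqref{rules}, $\widehat{\alpha}$ is the empirical standard deviation of the numbers $\langle Z_j,\overline{Z}\rangle$. Let $\widetilde{\alpha}$ be that of the i.i.d. variables $\langle Z_j,\eta\rangle$. The empirical standard deviation is a seminorm on $\mathbb{R}^n$ and is at most the root mean square, so
\[
|\widehat{\alpha}-\widetilde{\alpha}|^2\leq\frac1n\sum_{j=1}^n\langle Z_j,\overline{Z}-\eta\rangle^2\leq\Vert\overline{Z}-\eta\Vert^2\cdot\frac1n\sum_{j=1}^n\Vert Z_j\Vert^2=O_p(n^{-1})
\]
by \eqref{rate} and $\E\Vert Z\Vert^2<+\infty$. The law of large numbers for real variables gives $\widetilde{\alpha}\to\alpha$ in probability. Under $\mathscr{H}_0$ it follows that $\widehat{\sigma}_\gamma\to\sigma_\gamma>0$ in probability. Since $\KCMD(Y,X)=0$, Theorem \ref{thm1} and Slutsky's lemma complete the proof. \hfill$\square$

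\end{document}
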